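# PARTIAL LEAST SQUARES PREDICTION WITH AN UNRESTRICTED NUMBER OF COMPONENTS

Claude

*Autonomous unpublished manuscript*

We determine the asymptotic prediction error of partial least squares (PLS) in normal linear regression when the number of components may diverge or depend on the data. For a given number of components, this error need not concentrate. We show that it is nevertheless, asymptotically, an explicit nonrandom function of the training $R^2$. For arbitrary covariance matrices this holds over a range of $R^2$ values specified through ridge regression. It holds for all PLS fits simultaneously under a spectral condition that is met, for example, when $p/n$ stays away from 1, the eigenvalues are bounded below and all but $o(n)$ of them are bounded above. We then characterize the regressions in which some number of components gives consistent predictions, assuming only normality and a population $R^2$ bounded away from 1. Apart from one explicit exceptional configuration, consistency is possible if and only if an index of abundance tends to zero. The results are limit theorems and carry no rates.

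*Key words and phrases.* Abundant regressions, conjugate gradients, deterministic equivalents, Krein strings.

## 1. Introduction.

Partial least squares regression, which entered Chemometrics with Wold, Martens and Wold [28], produces a sequence of fits, one for each number of components. An analyst computes the sequence, estimates the prediction error of each fit and keeps the best. The number of components is therefore random, and it may be large. To understand the method as it is used, we need the prediction error along the entire sequence, and we need to know when the smallest of these errors approaches that of the true regression function.

High-dimensional theory has mostly fixed the number of components. Chun and Keleş [5] found that, in a factor model with bounded signal, consistency requires $p/n\to0$. Cook and Forzani [6, 7] showed that the picture changes in *abundant* regressions, where information accumulates over many predictors and PLS predictions can converge with $p\gg n$. Their results are upper bounds. They assume that the coefficient vector lies in a fixed, known number $d$ of eigenspaces, and they involve the conditioning of a Krylov basis. Related conditioning assumptions appear in later work [12, 22]. Basa et al. [1] obtained limiting distributions for one component. Delaigle and Hall [8] and Blanchard and Krämer [2] let the number of components grow and proved consistency for a fixed distribution.

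Exact prediction errors are known for linear methods. For ridge regression they were found under proportional asymptotics [10] and later without reference to the dimension [4]. Cheng [3] and Stark, Köstenberger and Dörnemann [26] have recently treated nonrandom analytic and continuous spectral filters. These results do not cover PLS, whose filter is a polynomial of possibly unbounded degree with coefficients that depend on the responses. Ding and Trogdon [9] studied the optimization error of conjugate gradients on random covariance matrices, and Lu, Goodhill and Hu [23] studied Krylov estimators with bounded covariance matrices and $p$ proportional to $n$.

There is a real obstacle to an exact theory. Once the eigenvalues are unbounded, as abundance requires, even the one-component prediction error can have a random limit. Our main finding is that this randomness disappears when the fits are indexed by their training $R^2$. Sampling determines where the fits fall along a curve, but the curve itself is asymptotically nonrandom, and we give a formula for it. This agrees in spirit with the numerical observation that rounding errors delay conjugate gradients without much altering its trajectory [13]. The proof identifies the sequence of PLS fits with a Krein string whose length coordinate is $R^2$.

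Section 2 reviews PLS, and Section 3 states the objective. Section 4 introduces the quantities that govern the limits. Section 5 contains the two main theorems, one giving the prediction error and the other a necessary and sufficient condition for consistency. Section 6 discusses the choice of the number of components and the limits of the results. All proofs are in the Supplement that follows.

## 2. PLS review.

Let $(y_i,X_i)$, $i=1,\dots,n$, be independent copies of a nonsingular, mean zero normal vector $(y,X)\in\mathbb R\times\mathbb R^p$, scaled so that $\operatorname{var}(y)=1$. Then

$$y=\beta^TX+\epsilon,\qquad \beta=\Sigma^{-1}\sigma,\qquad \tau^2=\operatorname{var}(\epsilon)=1-\beta^T\Sigma\beta,\tag{2.1}$$

where $\Sigma=\operatorname{var}(X)$ and $\sigma=\operatorname{cov}(X,y)$. All parameters, including $p$, may depend on $n$. Let $\mathbb X$ be the $n\times p$ data matrix and $Y$ the response vector. Put $\hat\Sigma=\mathbb X^T\mathbb X/n$, $\hat\sigma=\mathbb X^TY/n$ and $s^2=\|Y\|^2/n$. We write $\|v\|_A^2=v^TAv$, and we abbreviate $A+zI$ to $A+z$.

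The $k$-component PLS estimator $\hat\beta_k$ minimizes $\operatorname{MSE}(b)=\|Y-\mathbb Xb\|^2/n$ over the span of $\hat\sigma,\hat\Sigma\hat\sigma,\dots,\hat\Sigma^{k-1}\hat\sigma$ [16]. It is the $k$th conjugate gradient iterate [17]. The sequence starts at $\hat\beta_0=0$ and reaches the minimum norm least squares estimator within $n$ steps. The training coefficient of determination is

$$R_k^2=1-\operatorname{MSE}(\hat\beta_k)/s^2 .$$

It is useful to define PLS for a measure. Let $\mu\ne\delta_0$ be a probability measure with compact support in $[0,\infty)$, and set

$$L_\mu=\mu(0,\infty),\qquad W_\mu(z)=\int\frac{\lambda}{\lambda+z}\,d\mu(\lambda),\quad z>0 .$$

For each $k$ not exceeding the number of positive support points, let $q_k$ minimize $\int q^2d\mu$ over polynomials of degree at most $k$ with $q(0)=1$. The *knots* $t_k=1-\int q_k^2d\mu$ increase strictly from 0 to $L_\mu$ (Lemma S1). The *path* of $\mu$ is the family of polynomials $r_t$ that equals $q_k$ at $t=t_k$ and is linear in $t$ between knots. Its filter is $f_t(\lambda)=\{1-r_t(\lambda)\}/\lambda$. Linear interpolation between iterates was also used by Hucker and Reiß [18].

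Define $\hat\nu$ by $\int g\,d\hat\nu=Y^Tg(\mathbb X\mathbb X^T/n)Y/\|Y\|^2$. For $b=f(\hat\Sigma)\hat\sigma$,

$$\|b\|^2=s^2\!\int\lambda f^2d\hat\nu,\qquad \|b\|_{\hat\Sigma}^2=s^2\!\int\lambda^2f^2d\hat\nu,\qquad \operatorname{MSE}(b)=s^2\!\int(1-\lambda f)^2d\hat\nu .\tag{2.2}$$

Hence the knots of $\hat\nu$ are the numbers $R_k^2$. If $\hat f_t$ is the filter of $\hat\nu$, then $\hat\beta(t)=\hat f_t(\hat\Sigma)\hat\sigma$ satisfies $\hat\beta(R_k^2)=\hat\beta_k$. For the ridge estimator $\hat b_z=(\hat\Sigma+z)^{-1}\hat\sigma$, the quantity corresponding to $R^2$ is $\hat W(z):=W_{\hat\nu}(z)=\hat\sigma^T\hat b_z/s^2$.

## 3. Objective.

The mean squared error of predicting a new response with coefficient vector $b$ is

$$\operatorname{PE}(b)=\tau^2+\|b-\beta\|_\Sigma^2 .$$

Given the data, the quantity $D_N$ studied in [7] is normal with mean 0 and variance $\operatorname{PE}(\hat\beta_d)-\tau^2$. We seek $\operatorname{PE}(\hat\beta_k)$ for all $k$ at once. We also say that PLS is *tunably consistent* if

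$$\min_k\|\hat\beta_k-\beta\|_\Sigma\to0\quad\text{in probability},$$

and we ask exactly when this occurs. When it fails, no rule for choosing $k$ is consistent.

A small example shows the difficulty. Take $\Sigma=\operatorname{diag}(1,\sqrt n)$ and $\sigma=(c,0)^T$ with $0<c<1$, so that $d=1$. Then $n^{1/4}\hat\sigma_2$ converges in distribution to a standard normal $\xi$. Jointly, $\|\hat\sigma\|^2\to c^2$, while $\|\hat\sigma\|^2_{\hat\Sigma}$ and $\|\hat\sigma\|_\Sigma^2$ both tend to $c^2+\xi^2$. Since $\hat\beta_1=\hat\sigma\|\hat\sigma\|^2/\|\hat\sigma\|_{\hat\Sigma}^2$,

$$\big(R_1^2,\ \operatorname{PE}(\hat\beta_1)\big)\to\Big(\frac{c^4}{c^2+\xi^2},\ 1-\frac{c^4}{c^2+\xi^2}\Big)\quad\text{in distribution}.\tag{3.1}$$

No nonrandom function of $k$ describes the prediction error, but the pair in (3.1) lies on a fixed curve.

## 4. Overarching considerations.

### 4.1. *Signal and noise in $X$.*

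Let $\lambda_j$ and $v_j$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$. The variance of $y$ explained by $v_j^TX$ is $w_j=\lambda_j(v_j^T\beta)^2$. Define

$$\nu=\tau^2\delta_0+\sum_jw_j\delta_{\lambda_j},\qquad \operatorname{df}(z)=\sum_j\frac{\lambda_j}{\lambda_j+z},$$

and write $W=W_\nu$. The probability measure $\nu$ locates the signal in the spectrum, and $\operatorname{df}(z)$ counts the directions that compete with a signal located at $z$. Our index of abundance is

$$\alpha_n=\sum_jw_j\min\{1,\operatorname{df}(\lambda_j)/n\}.\tag{4.1}$$

It is small when little of the signal faces competition from order $n$ directions.

### 4.2. *The effect of sampling.*

Let $\omega=\omega(z)>z$ solve

$$\frac z\omega+\frac{\operatorname{df}(\omega)}n=1 .\tag{4.2}$$

This is the effective penalty familiar from ridge regression [4, 10]. There are a finite measure $\pi$ and a probability measure $\bar\nu$, both with compact support in $[0,\infty)$, such that

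$$\omega(z)=z+\int\frac{z}{x+z}\,d\pi(x),\qquad \int\frac{d\bar\nu(\lambda)}{\lambda+z}=\int\frac{d\nu(\lambda)}{\lambda+\omega(z)} .\tag{4.3}$$

Indeed, $1/\omega$ is the Stieltjes transform of a Marchenko–Pastur law [25]. Thus $\omega$ is a complete Bernstein function, and a Stieltjes function composed with $\omega$ is again Stieltjes ([24], Chapter 7). The expansions at infinity give compact support and the total masses, that of $\pi$ being $\operatorname{tr}(\Sigma)/n$.

Let $\bar r_t$ be the path of $\bar\nu$, and write $\bar W=W_{\bar\nu}$. Define

$$(Tr)(\lambda)=r(\lambda)-\int\frac{r(\lambda)-r(x)}{\lambda-x}\,d\pi(x),$$

$$\Gamma_n(t)=\int\{(T\bar r_t)^2-\bar r_t^{\,2}\}\,d\bar\nu,\qquad 0\le t<L_{\bar\nu}.\tag{4.4}$$

For $t\ge L_{\bar\nu}$, set $\Gamma_n(t)=\limsup_{u\uparrow L_{\bar\nu}}\Gamma_n(u)$. The operator $T$ converts training residuals into prediction residuals.

Each value in (4.4) depends on finitely many moments of $\pi$ and $\bar\nu$, which are found by expanding (4.2) and (4.3) in powers of $1/z$. For instance, up to the first positive knot of $\bar\nu$,

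$$\Gamma_n(t)=2\varrho t(1-t)+\varrho^2t^2,\qquad \varrho=\frac{\operatorname{tr}(\Sigma)}{n\|\sigma\|^2+\operatorname{tr}(\Sigma)} .$$

### 4.3. *Resonance.*

Many weak predictors act together like a ridge penalty and shrink predictions. PLS, on the other hand, can expand the fit along an eigenvector. The two effects can cancel.

We call a sequence of regressions *resonant* if $\tau^2\to\tau_\infty^2>0$ and there are scales $\gamma_n>0$ and constants $\theta>1$ and $w_\infty\ge0$ with the following two properties.

R1. $\operatorname{df}(z\gamma_n)/n\to1/z$ for every $z>0$.

R2. The image of $\nu$ under $\lambda\mapsto\lambda/\gamma_n$ converges weakly on $[0,\infty]$ to

$$\tau_\infty^2\,\delta_0+\tau_\infty^2\,\frac{\theta-1}{\theta+1}\,\delta_\theta+w_\infty\delta_\infty .$$

Thus the signal that is not abundant sits at one point of the spectrum and has one particular strength.

### 4.4. *Conditions.*

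Condition C1 is assumed throughout. The others are invoked where needed.

C1. The data follow the normal model (2.1), and $n\to\infty$.

C2. The numbers $\zeta=\zeta_n>0$ satisfy $\lim_{A\to\infty}\limsup_n\operatorname{df}(A\zeta)/n=0$.

C3. For the same $\zeta$, there is a $c>0$ such that, for all large $n$, either $\operatorname{df}(c\zeta)\ge(1+c)n$, or else $p\le(1-c)n$ and $\min_j\lambda_j\ge c\zeta$.

Every sequence of covariance matrices admits a scale satisfying C2. We may delete $o(n)$ of the largest eigenvalues and take $n\zeta$ to be any positive upper bound on the sum of the rest. Condition C3 is a real restriction. It keeps the positive sample eigenvalues above a multiple of $\zeta$. Neither condition involves $\beta$.

## 5. Asymptotic results.

### 5.1. *Prediction error.*

**Theorem 1.** *Assume C1 and C2. The following limits hold in probability.*

I. *For every $\delta>0$,*

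$$\max_{k:\ R_k^2\le\bar W(\zeta)-\delta}\big|\operatorname{PE}(\hat\beta_k)-\{1-R_k^2+\Gamma_n(R_k^2)\}\big|\to0 .$$

II. *If C3 also holds, then*

$$\max_{k\ge0}\big|\operatorname{PE}(\hat\beta_k)-\{1-R_k^2+\Gamma_n(R_k^2)\}\big|\to0 .$$

An empty maximum is taken to be 0. Because the convergence is uniform, the theorem applies to any data-dependent $k$ in the stated range. It requires no envelope dimension, no bound on the largest eigenvalue and no condition on a Krylov matrix.

### 5.2. *Consistency.*

The next theorem places no condition on $\Sigma$ or on the relative sizes of $n$ and $p$.

**Theorem 2.** *Assume C1 and that $\tau$ is bounded away from 0. Then PLS is tunably consistent if and only if every subsequence has a further subsequence along which either*

I. *$\alpha_n\to0$, or*

II. *the regressions are resonant.*

The sufficiency of $\alpha_n\to0$ is the easier part and is in the spirit of [2]. The converse must exclude all fits, including those whose filters have degree comparable to $n$. Resonance is fragile, as the following consequence shows.

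**Corollary 1.** *Under the assumptions of Theorem 2:*

(i) *If $p=O(n)$, then PLS is tunably consistent if and only if $\alpha_n\to0$.*

(ii) *For any $p$, $\alpha_n\to0$ if and only if PLS is tunably consistent both for $y$ and for $(y+e)/\sqrt2$, where $e$ is an independent standard normal variable.*

Abundance, measured by (4.1), is therefore exactly the condition for consistency that survives added noise in the response.

### 5.3. *Envelope models.*

In [7], $\beta$ lies in a span of $d$ eigenvectors whose eigenvalues have sum of order $\eta$. The other eigenvalues have sum of order $\kappa$, and $\phi=\kappa/(n\eta)$. If $d$ is fixed and the $d$ eigenvalues are each of order $\eta$, then $\alpha_n=O(n^{-1}+\phi)$. So $\phi\to0$ suffices for tunable consistency, without conditions on their collinearity measure $\rho$ or on higher powers of the other eigenvalues. Example (3.1), where $\phi\to0$, shows that more than $d$ components may be needed.

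The condition $\phi\to0$ is not necessary. Let $p/n\to\infty$, let $\Sigma=\operatorname{diag}(\theta p/n,1,\dots,1)$ with $\theta>1$, and let $\beta$ lie along the first axis with $\beta^T\Sigma\beta=(\theta-1)/(2\theta)$. This sequence is resonant with $\gamma_n=p/n$, although $\phi\asymp1$.

### 5.4. *Spiked and decaying spectra.*

Suppose that the eigenvalues are bounded away from 0 and that all but $o(n)$ of them are bounded above. This includes the compound symmetry and isotropic factor models of [7]. Then C2 holds with $\zeta=1+p/n$, and C3 holds when $p/n$ is bounded away from 1. Also, $\alpha_n\to0$ if and only if

$$\sum_jw_j\min\{1,p/(n\lambda_j)\}\to0 .$$

If all eigenvalues are bounded, resonance is impossible. If in addition $\beta^T\Sigma\beta$ stays away from 0 and 1, then PLS is tunably consistent exactly when $p/n\to0$. In this setting, no choice of the number of components removes the inconsistency found by Chun and Keleş.

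Conditions C2 and C3 also hold, with $\zeta=n^{-a}$, when $\lambda_j\asymp j^{-a}$ for some $a>1$ and $\liminf p/n>1$.

## 6. Discussion.

### 6.1. *Choice of the number of components.*

Theorem 1 suggests that $R^2$ is the quantity to carry from a validation exercise to the final fit. Hold out $n_0$ observations, where $n_0=o(n)$ and $n_0/\log n\to\infty$, and compute the path from the others. Let $\check\Gamma(t)$ be its validation error minus its training error at $t$, held constant beyond the end of the path.

**Corollary 2.** (i) *Under C1–C3, the full-sample fits satisfy*

$$\max_k\big|\operatorname{PE}(\hat\beta_k)-\{1-R_k^2+\check\Gamma(R_k^2)\}\big|\to0\quad\text{in probability}.$$

*Minimizing the expression in braces therefore attains $\min_k\operatorname{PE}(\hat\beta_k)+o_p(1)$.*

(ii) *Under the assumptions of Theorem 2, if PLS is tunably consistent, then the fit to the retained observations that has the smallest validation error is consistent.*

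### 6.2. *Limits of the results.*

The error in Theorem 1 is additive and has no stated rate, so the theorem does not refine the rates of [7] where those apply. We have not proved the formula beyond the range in part I when no scale satisfies both C2 and C3. That case includes the end of the path when $p/n\to1$. Nonnormal data and multivariate responses are not treated.

## SUPPLEMENT: PROOFS

### S1. The path as a string.

The link between orthogonal polynomials and strings goes back to Stieltjes and Krein; see [11]. We derive the form that we need. In the first lemma, $L=L_\mu$, and $m$ is the measure with mass $1/\int\lambda q_k^2d\mu$ at each knot $t_k<L$.

**Lemma S1.** *The knots increase strictly to $L$, and the following hold for $z>0$.*

(a) $r_t(\lambda)=1-\lambda\int_{[0,t]}(t-u)\,r_u(\lambda)\,dm(u)$.

(b) $\int(r_t-r_u)^2d\mu\le|t-u|$. *For $t_{k-1}\le t\le t_k$,*

$$\int r_t^2\,d\mu=1-t-\frac{(t-t_{k-1})(t_k-t)}{t_k-t_{k-1}} .$$

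(c) $W_\mu(z)=\int_0^Lr_t(-z)^{-2}dt$.

(d) *If $t,u\le W_\mu(z)$, then* $z\int\lambda(f_t-f_u)^2d\mu\le|t-u|$.

(e) *If $t$ is a knot, then*

$$r_t(-z)\int\frac{\lambda r_t}{\lambda+z}\,d\mu=\int\frac{\lambda r_t^2}{\lambda+z}\,d\mu .$$

*Proof.* Let $V_k=\operatorname{span}(\lambda,\dots,\lambda^k)\subset L^2(\mu)$. Then $1-q_k$ is the projection of 1 onto $V_k$. By polynomial approximation, $q_k$ tends to the indicator of $\{0\}$, so $t_k$ tends to $L$.

The normal equations make the $q_k$ orthogonal in $L^2(\lambda\,d\mu)$. Since $q_j(0)=1$, the polynomial

$$K_k=\sum_{j<k}\frac{q_j}{\int\lambda q_j^2\,d\mu}$$

satisfies $\int\lambda K_kg\,d\mu=g(0)$ whenever $\deg g<k$. Thus $\lambda K_k$ spans $V_k\ominus V_{k-1}$ and has integral 1. It follows that $t_k>t_{k-1}$ and

$$q_{k-1}-q_k=(t_k-t_{k-1})\lambda K_k .$$

Hence $\partial_tr_t=-\lambda K_k$ on $(t_{k-1},t_k)$, which gives (a). The increments $q_{k-1}-q_k$ are mutually orthogonal, are orthogonal to $q_k$ and have squared norms $t_k-t_{k-1}$. This gives (b). For (e), apply the normal equations to $\{q_k(\lambda)-q_k(-z)\}/(\lambda+z)$.

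Put $a(t)=r_t(-z)\ge1$ and $\psi(t)=\int\lambda r_t/(\lambda+z)\,d\mu$. Both are continuous and piecewise linear. Between knots,

$$a'(t)=z\int_{[0,t]}a\,dm,\qquad \psi'(t)=-1+z\int_{[0,t]}\psi\,dm .$$

The Wronskian $a'\psi-a\psi'$ is constant on each piece, has no jumps and starts at 1. Since $\psi(t)\to0$ as $t\to L$, we obtain $\psi(t)/a(t)=\int_t^La^{-2}$. Setting $t=0$ gives (c).

In particular, $\psi$ is positive and convex and tends to 0, so $-1\le\psi'\le0$. Therefore $z\int\psi\,dm\le1$ and $\psi(u)\ge W_\mu(z)-u$. By Fubini's theorem,

$$\int_0^{W_\mu(z)}m[0,u]\,du\le1/z .$$

Since $\int\lambda(\partial_uf_u)^2d\mu=m[0,u]$, the Cauchy–Schwarz inequality gives (d). ∎

A *string* is a length $L\in(0,\infty]$ together with a locally finite measure $m$ on $[0,L)$. For any string, equation (a) has a unique solution, which is jointly continuous and entire in $\lambda$. The right-hand side of (c) is called the characteristic function of the string. We use the following published result.

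**Krein–Kasahara theorem** ([19]; see also [21]). *Every finite nonzero function $h(z)=c+\int_{[0,\infty)}(\lambda+z)^{-1}d\chi(\lambda)$, with $c\ge0$ and $\chi$ a nonnegative measure, is the characteristic function of exactly one string. Its length is $h(0+)$. If the characteristic functions of a sequence of strings converge to $h$ at every $z>0$, then their solutions $r_t(-z)$ converge to that of this string for every $z>0$ and $t<h(0+)$.*

**Lemma S2.** *Let $\mu_n$ be as in Section 2, with $\mu_n\to\mu$ weakly on $[0,\infty]$ and $L:=\mu(0,\infty]>0$. The paths and filters of $\mu_n$ converge locally uniformly on $[0,L)\times\mathbb C$ to functions $r_t$ and $f_t$ determined by $\mu$. The power series $z\mapsto r_t(-z)$ has nonnegative coefficients, and*

$$\int_{[0,\infty)}r_t^2\,d\mu\le1-t .\tag{S.1}$$

*If equality holds, then $\mu_n$ has knots converging to $t$, and $r_t$ satisfies identity (e) with integrals over $[0,\infty)$.*

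*Proof.* The functions $W_{\mu_n}$ converge to the $h$ with $c=\mu\{\infty\}$ and $d\chi=\lambda\,d\mu$. By Lemma S1(c), the Krein–Kasahara theorem gives pointwise convergence of $r_t^{(n)}(-z)$. By (a), its coefficients in $z$ are nonnegative and nondecreasing in $t$. Thus, for $u\le t$ and $|\lambda|\le z$,

$$|r_t^{(n)}(\lambda)-r_u^{(n)}(\lambda)|\le r_t^{(n)}(-z)-r_u^{(n)}(-z).$$

Vitali's theorem and continuity of the limit in $t$ give locally uniform convergence. The filters converge by the maximum principle.

Lower semicontinuity and (b) give (S.1). Equality forces the fraction in (b) to tend to 0. That fraction is at least half the distance from $t$ to the nearest knot $t_n$, so $t_n\to t$. Now $r_{t_n}^{(n)}\to r_t$ locally uniformly, and

$$\int(r_{t_n}^{(n)})^2d\mu_n=1-t_n\to\int_{[0,\infty)}r_t^2\,d\mu .$$

Consequently $\lim_{A\to\infty}\limsup_n\int_{\lambda>A}(r_{t_n}^{(n)})^2d\mu_n=0$, and both integrals in (e) pass to the limit. ∎

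For random measures converging in probability, we apply this lemma along almost surely convergent subsequences.

### S2. Ridge filters.

We use three standard facts. Let $U$ have $n$ independent $N(0,M)$ rows, with $\|M\|\le1$.

(G1) $E\|U^TU/n-M\|\le C\{(\operatorname{tr}M/n)^{1/2}+\operatorname{tr}M/n\}$ [20].

(G2) With probability at least $1-2e^{-x^2/2}$, all unit vectors $v\in\mathbb R^n$ satisfy

$$(\operatorname{tr}M-1)_+^{1/2}-\sqrt n-x\le\|U^Tv\|\le(\operatorname{tr}M)^{1/2}+\sqrt n+x .$$

This is Gordon's inequality [14] combined with Gaussian concentration.

(G3) If $M=I_k$ with $k\le(1-c)n$, then the smallest eigenvalue of $U^TU/n$ exceeds a positive constant with probability tending to 1. Its inverse moments of each fixed order are bounded for large $n$ ([15], Section 10).

Define

$$\Delta_A=\|(\Sigma+A)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+A)^{-1/2}\|+\|\hat\sigma-\sigma\|_{(\Sigma+A)^{-1}} .$$

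By (G1) and a second moment calculation,

$$E\Delta_A\le C\big[\{\operatorname{df}(A)/n\}^{1/2}+\operatorname{df}(A)/n\big].\tag{S.2}$$

We also write

$$G(b)=\operatorname{PE}(b)-\operatorname{MSE}(b)=1-s^2+b^T(\Sigma-\hat\Sigma)b-2b^T(\sigma-\hat\sigma),$$

$$g(b)=(\Sigma-\hat\Sigma)b-(\sigma-\hat\sigma).$$

Multiplying $X$ by a scalar changes neither the PLS predictions nor $\Gamma_n$, so in Sections S2 and S3 we take $\zeta=1$.

A *ridge filter* is a finite sum $f(\lambda)=\sum_jc_j/(\lambda+z_j)$ with $z_j>0$. The next lemma uses the familiar leave-one-out method. We include the proof because we need it under C2 alone and because part (c) is essential later.

**Lemma S3.** *Assume C1 and C2. Fix a ridge filter $f$, and put $r=1-\lambda f$ and $b_f=f(\hat\Sigma)\hat\sigma$.*

(a) *For every $h\in C[0,\infty]$, $\int h\,d(\hat\nu-\bar\nu)\to0$ in probability.*

(b) *$\operatorname{PE}(b_f)-\int(Tr)^2d\bar\nu\to0$ in probability.*

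(c) $\lim_{A\to\infty}\limsup_nE\|g(b_f)\|_{(\Sigma+A)^{-1}}=0$.

(d) *For each $z>0$, $\Xi=\|\Sigma^{1/2}(\hat\Sigma+z)^{-1}\Sigma^{1/2}\|$ has bounded moments of every order as $n\to\infty$.*

*Proof.* Write $O_*(a_n)$ for a variable whose $L^q$ norm is $O(a_n)$ for each fixed $q$.

*Step 1: proof of (d).* Choose $A_0$ with $\operatorname{df}(A_0)\le n/8$ for large $n$. At most $n/4$ eigenvalues exceed $A_0$, and the others sum to at most $A_0n/4$. Split a vector as $v=v'+v''$ according to these two groups. By (G2), uniformly in $v$,

$$\|v''\|_\Sigma+\|v''\|_{\hat\Sigma}\le O_*(1)\|v\|.$$

By (G3),

$$\|v'\|_\Sigma\le O_*(1)\|v'\|_{\hat\Sigma}\le O_*(1)(\|v\|_{\hat\Sigma}+\|v''\|_{\hat\Sigma}).$$

This proves (d). The argument also applies with one observation deleted.

*Step 2: deleting an observation.* Fix $z$, and put $Q=(\hat\Sigma+z)^{-1}$ and $b=\hat b_z$. Let $Q_i$, $b_i$ and $\Xi_i$ omit observation $i$, retaining the divisor $n$. Set

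$$h_i=X_i^TQ_iX_i/n,\qquad u_i=y_i-X_i^Tb_i,\qquad e_i=y_i-X_i^Tb .$$

The Sherman–Morrison formula gives

$$e_i=\frac{u_i}{1+h_i},\qquad b-b_i=\frac{Q_iX_ie_i}{n},\qquad 0\le\operatorname{tr}\{\Sigma(Q_i-Q)\}\le\Xi_i .$$

We have $\|b_i\|_\Sigma^2\le\Xi_is^2$. Also, $\operatorname{tr}(\Sigma Q_i)\le(1+\Xi_i)\operatorname{df}(z)$ and $\operatorname{df}(z)=O(n)$. Hence $u_i$ and $h_i$ are $O_*(1)$. Conditioning on the other observations gives

$$\|b-b_i\|_\Sigma^2\le\frac{u_i^2\Xi_ih_i}n=O_*(n^{-1}),\qquad v^T\Sigma(b-b_i)=\|v\|_\Sigma\,O_*(n^{-1})\tag{S.3}$$

for any $v$ that depends only on those observations. The second bound holds because $v^T\Sigma Q_iX_i$ is conditionally normal with variance at most $\Xi_i^2\|v\|_\Sigma^2$. By the Efron–Stein inequality,

$$\operatorname{var}(v^T\Sigma b)\le C\|v\|_\Sigma^2/n\quad\text{for all nonrandom }v,\tag{S.4}$$

and $\operatorname{var}\{\operatorname{tr}(\Sigma Q)/n\}=O(n^{-1})$. The conditional variance of $h_i$ is at most $2\Xi_i\operatorname{tr}(\Sigma Q_i)/n^2$. Thus $h_i-a\to0$ in $L^2$, where $a=E\operatorname{tr}(\Sigma Q)/n$ is bounded.

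*Step 3: the effective penalty.* Put $\omega'=z(1+a)$ and $M=\Sigma(\Sigma+\omega')^{-1}$. Taking the expected trace of $M=MQ(\hat\Sigma+z)$ gives

$$\frac{\operatorname{tr}M}n=\frac zn E\operatorname{tr}(MQ)+E\frac{X_1^TMQ_1X_1}{n(1+h_1)}=\frac{E\operatorname{tr}\{M(\omega'+\Sigma)Q\}}{n(1+a)}+o(1)=\frac a{1+a}+o(1).$$

Here we used that $X_1^TMQ_1X_1/n$ is bounded in $L^2$. So $\omega'$ solves (4.2) up to $o(1)$. Both terms of (4.2) decrease in $\omega$, and therefore $z/\omega'-z/\omega\to0$. It follows that $\omega$ is bounded and that $(1+h_i)^{-1}-z/\omega\to0$ in $L^2$.

Since $zb=n^{-1}\sum_iX_ie_i$, we have, uniformly in nonrandom $v$,

$$z\,v^TEb=(z/\omega)\,v^T(\sigma-\Sigma Eb)+o(\|v\|_\Sigma).$$

Let $b^\circ=(\Sigma+\omega)^{-1}\sigma$. Taking $v=Eb-b^\circ$ yields

$$\|Eb-b^\circ\|_\Sigma\to0 .\tag{S.5}$$

Together with (S.4), this shows that $\sigma^Tb-W(\omega)\to0$ in $L^2$.

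*Step 4: proof of (a).* We have

$$s^2\{1-\hat W(z)\}=\min_v\{\operatorname{MSE}(v)+z\|v\|^2\}=n^{-1}\sum_iy_ie_i .$$

Deleting observation $i$ lowers the minimum by at most $u_i^2/n$, so its variance is $O(n^{-1})$. Its mean is

$$(z/\omega)\{1-W(\omega)\}+o(1)=1-\bar W(z)+o(1).$$

This proves (a) for $h_z(\lambda)=z/(\lambda+z)$. The closed span of these functions and 1 contains all powers of $(1+\lambda)^{-1}$, by differentiation in $z$. It is therefore all of $C[0,\infty]$.

*Step 5: proof of (b).* Put

$$\Pi(z,z')=\tau^2+(\hat b_z-\beta)^T\Sigma(\hat b_{z'}-\beta).$$

By (S.3), deleting an observation changes $\Pi$ by $O_*(n^{-1})$. Thus $\operatorname{var}(\Pi)=O(n^{-1})$ and $E\{u_1(z)u_1(z')\}=E\Pi+o(1)$. Consequently,

$$E\Big\{s^2\int h_zh_{z'}\,d\hat\nu\Big\}=E\{e_1(z)e_1(z')\}=\frac{zz'}{\omega(z)\omega(z')}E\Pi+o(1).$$

By (4.3), $Th_z=\omega(z)/(\lambda+z)$. Part (a) now gives

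$$\Pi(z,z')-\int(Th_z)(Th_{z'})\,d\bar\nu\to0\quad\text{in probability}.\tag{S.6}$$

With $\hat b_\infty=0$ and $h_\infty=1$, this also holds for infinite $z'$, because $\Pi(z,\infty)=1-\sigma^T\hat b_z$ and $\int Th_z\,d\bar\nu=1-W(\omega)$. It is trivial when both arguments are infinite. Since $r=(1-\sum c_j)h_\infty+\sum c_jh_{z_j}$, bilinearity proves (b).

*Step 6: proof of (c).* The map $g$ is affine, and (S.2) handles $g(0)$. So it suffices to treat $b=\hat b_z$, for which

$$g(b)=\Sigma(b-b^\circ)-\omega b^\circ+zb .$$

The last two terms have squared $(\Sigma+A)^{-1}$-norms at most $\omega/A$ and $zs^2/A$. Applying (S.4) to each eigenvector of $\Sigma$ and using (S.5), we get

$$E\|\Sigma(b-b^\circ)\|^2_{(\Sigma+A)^{-1}}\le C\operatorname{df}(A)/n+o(1).$$

Condition C2 completes the proof. ∎

### S3. Proof of Theorem 1.

Call a sequence of models *convergent* if it satisfies C2, if $\nu\to\nu_\infty$ weakly on $[0,\infty]$ and if $\operatorname{df}(z)/n\to D(z)$ for every $z>0$. Since $\operatorname{df}(z)$ decreases and $z\operatorname{df}(z)$ increases, every sequence satisfying C2 has a convergent subsequence.

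Along a convergent sequence, $\omega(z)$ converges. By (4.3), $\bar\nu$ converges weakly on $[0,\infty]$ to a measure $\bar\nu_\infty$ determined by $(\nu_\infty,D)$. By Lemma S3(a), $\hat\nu$ has the same limit in probability. Put $L_\infty=\bar\nu_\infty(0,\infty]$, and let $r_t$ and $f_t$ be the limits in Lemma S2.

**Proposition S1.** *For a convergent sequence there is a continuous function $\Gamma_\infty$ on $[0,L_\infty)$, determined by $(\nu_\infty,D)$, such that for every $l<L_\infty$,*

$$\sup_{t\le l}|G(\hat\beta(t))-\Gamma_\infty(t)|\to0\quad\text{in probability}.$$

*Under C3, $\Gamma_\infty$ has a continuous extension to $[0,1]$ that is constant on $[L_\infty,1]$, and the convergence is uniform over the entire sample path.*

*Proof.* Write $\|\cdot\|_*=\|\cdot\|_{\hat\Sigma+I}$. Below, $B$ denotes an $O_p(1)$ variable that does not depend on $t$ or on the parameters $\varepsilon$ and $A$ to be introduced. Lemma S3(d) gives $\|v\|_\Sigma\le B\|v\|_*$, and hence

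$$|G(b)-G(b')|\le B(1+\|b\|_*+\|b'\|_*)\|b-b'\|_* .\tag{S.7}$$

Choose $z_0$ with $\lim\bar W(z_0)>l$. By (2.2) and Lemma S1(b, d), with probability tending to 1,

$$\|\hat\beta(t)-\hat\beta(u)\|_*^2\le C|t-u|,\qquad t,u\le l .\tag{S.8}$$

Define

$$\|f\|_{\mathcal H}^2=\int_{[0,\infty)}\lambda(1+\lambda)f^2\,d\bar\nu_\infty .$$

Lower semicontinuity gives $\|f_t-f_u\|_{\mathcal H}^2\le C|t-u|$, so $\{f_t:t\le l\}$ is totally bounded in $\mathcal H$.

Continuous functions $h$ of compact support in $[0,\infty)$ are dense in $\mathcal H$. For each such $h$, the density argument in Step 4 above provides ridge filters $f$ that make $\sup_\lambda(1+\lambda)|h-f|$ arbitrarily small. So for $0<\varepsilon<1$ there is a finite, nonrandom set $\mathcal F$ of ridge filters with two properties. Each member satisfies $\lim_{\lambda\to\infty}|\lambda f(\lambda)|\le1$, and each $f_t$ with $t\le l$ is within $\varepsilon$ in $\mathcal H$ of a member $f=f^{(t)}$.

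Having fixed $\mathcal F$, take $A>1$ and write

$$\hat\beta(t)=b_f+d_1+d_2,$$

where $d_1$ and $d_2$ are the components of $\hat\beta(t)-b_f$ in the eigenspaces of $\hat\Sigma$ with eigenvalues at most $A$ and above $A$, respectively. By Lemma S2, $\hat f_t\to f_t$ uniformly on $[0,l]\times[0,A]$ in probability. Using (2.2), (S.8) and weak convergence of $\hat\nu$, we find that with probability tending to 1, for all $t\le l$,

$$\|d_1\|_*\le2\varepsilon,\qquad \|b_f\|_*+\|d_2\|_*\le C .$$

The constant does not depend on $\varepsilon$ or $A$. By (S.7), dropping $d_1$ changes $G$ by at most $B\varepsilon$.

The component $d_2$ need not be small in prediction norm. We show that it contributes almost equally to the training and prediction errors. Since $A\|d_2\|^2\le\|d_2\|_{\hat\Sigma}^2$, we have $\|d_2\|_{\Sigma+A}\le B$. Therefore

$$|G(b_f+d_2)-G(b_f)|=|d_2^T(\Sigma-\hat\Sigma)d_2+2d_2^Tg(b_f)|\le B^2\Delta_A+2B\max_{f\in\mathcal F}\|g(b_f)\|_{(\Sigma+A)^{-1}} .$$

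By (S.2) and Lemma S3(c), this bound vanishes in probability as $n\to\infty$ and then $A\to\infty$.

By Lemma S3(a, b), $G(b_f)$ converges in probability to a number $G_\infty(f)$ determined by $(\nu_\infty,D)$. We have shown that

$$\sup_{t\le l}|G(\hat\beta(t))-G_\infty(f^{(t)})|\le B\varepsilon+o_p(1).\tag{S.9}$$

The nonrandom functions $t\mapsto G_\infty(f^{(t)})$ are thus uniformly Cauchy as $\varepsilon\to0$. Their limit is $\Gamma_\infty$, and it is continuous by (S.7) and (S.8).

Now assume C3. With probability tending to 1, the positive eigenvalues of $\hat\Sigma$ exceed a constant $c'>0$. In the first case of C3, this follows from (G2) with $M=\Sigma(\Sigma+c)^{-1}$, because $\Sigma\ge cM$. In the second case it follows from (G3).

On this event $\|v\|_*^2\le(1+1/c')\|v\|_{\hat\Sigma}^2$ on the range of $\hat\Sigma$. Lemma S1(b) then gives (S.8) on the entire path. Also $\hat\nu(0,c')=0$, so $L_{\hat\nu}\to L_\infty$. The last assertion follows from (S.7), with $\Gamma_\infty=0$ if $L_\infty=0$. ∎

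It remains to identify $\Gamma_\infty$ with the limit of (4.4).

Fix one model. Its *$N$-fold replica* is the normal model with sample size $Nn$, predictor covariance $\Sigma\otimes I_N$ and cross-covariance $\sigma\otimes1_N/\sqrt N$. It has the same $\nu$ and the same ratio of $\operatorname{df}$ to sample size. So it has the same $\bar\nu$ and $T$. We claim that for fixed $t<L_{\bar\nu}$, the replica satisfies

$$G(\hat\beta(t))\to\Gamma_n(t)\quad\text{in probability as }N\to\infty .\tag{S.10}$$

Lemma S3 applies as $N\to\infty$. By (G2), $\|\hat\Sigma\|$ is bounded by a constant with probability tending to 1. Hence all moments of $\hat\nu$ converge to those of $\bar\nu$. The polynomial at $t$ is a continuous function of finitely many moments, so the sample polynomial has bounded degree with probability tending to 1 and converges coefficientwise to $\bar r_t$.

With probability tending to 1, $\Pi(z,z')$ is analytic and uniformly bounded for $(1/z,1/z')$ in a fixed polydisc about the origin. By (S.6) and Vitali's theorem, its Taylor coefficients converge in probability. Since $h_z=\sum_j(-\lambda/z)^j$, the conclusion of Lemma S3(b) extends to polynomial filters, uniformly over bounded degrees and coefficients. This proves (S.10).

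Return to a convergent sequence, and take any $t_n\le l<L_\infty$. Choose $N_n$ so that the error in (S.10) at $t_n$ is below $1/n$ with probability at least $1-1/n$. The chosen replicas form a convergent sequence with the same $(\nu_\infty,D)$. Applying Proposition S1 to them gives $\Gamma_n(t_n)-\Gamma_\infty(t_n)\to0$. Thus $\Gamma_n\to\Gamma_\infty$ uniformly on $[0,l]$.

Replicas also inherit C3. Under C3 the argument therefore allows any $t_n<L_{\bar\nu}$. Since $\liminf L_{\bar\nu}\ge L_\infty$, the convergence is then uniform on $[0,1]$.

Finally,

$$\operatorname{PE}(\hat\beta_k)=s^2(1-R_k^2)+G(\hat\beta_k),$$

where $s^2\to1$, and $\lim\bar W(1)\le L_\infty$. Both parts of Theorem 1 hold along every convergent subsequence, and hence along the whole sequence. ∎

### S4. A lower bound from rotations.

The next lemma uses only that PLS offers at most $n+1$ fits, each equivariant under rotations of $X$. Rotations have been used in a related way to obtain lower bounds for principal components [27].

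**Lemma S4.** *Suppose that $\tau$ is bounded away from 0. Suppose also that, for some constants $a,x>0$ and scales $\zeta$, we have $\sum_{\lambda_j\le\zeta}w_j\ge a$ and at least $an$ eigenvalues are at least $x\zeta$. Then PLS is not tunably consistent.*

*Proof.* Take $\zeta=1$. Let $v$ be the projection of $\sigma$ onto the eigenspaces with eigenvalues at most 1. Then

$$a\le v^T\beta=\|\Sigma^{-1/2}v\|^2\le1,\qquad\|\Sigma^{1/2}v\|\le1 .$$

Consider the vectors orthogonal to $\Sigma^{-1/2}\beta$ in the span of the eigenspaces with eigenvalues at least $x$. This space has dimension at least $an-1$. For large $n$ it contains $J\ge e^{cn}$ unit vectors $\xi$ at mutual distances at least $1/2$.

For each $\xi$ and a small constant $\delta$, put

$$u=\Sigma^{-1/2}\xi,\qquad S=\delta(uv^T-vu^T),\qquad O_\xi=e^S .$$

The matrix $O_\xi$ is orthogonal, and $\|\Sigma^{1/2}S\Sigma^{-1/2}\|_F\le\delta(1+1/x)$.

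The law $P_\xi$ of $(y,O_\xi X)$ has covariance $\Sigma_\xi=O_\xi\Sigma O_\xi^T$, coefficient vector $\beta_\xi=O_\xi\beta$ and error variance $\tau^2$. Since $u^T\beta=0$, expanding the exponential gives

$$\|\Sigma^{-1/2}\Sigma_\xi\Sigma^{-1/2}-I\|_F\le C\delta,\qquad \|\Sigma^{1/2}(\beta_\xi-\beta)-\delta(v^T\beta)\xi\|\le C\delta^2 .$$

For small $\delta$, three conclusions follow. We have $\Sigma\le4\Sigma_\xi$. The vectors $\beta_\xi$ are at least $a\delta/4$ apart in the $\Sigma$-norm. And the Kullback–Leibler divergence of $P_\xi^n$ from the original law $P^n$ is at most $Cn\delta^2$.

Let $p_0=P^n(\min_k\|\hat\beta_k-\beta\|_\Sigma<a\delta/16)$. Draw $\xi$ uniformly, and consider the event

$$\min_k\|\hat\beta_k-\beta_\xi\|_\Sigma<a\delta/8 .$$

If the data come from $P_\xi^n$, equivariance shows that this event has probability at least $p_0$. If they come from $P^n$ independently of $\xi$, its probability is at most $(n+1)/J$. The data processing inequality gives

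$$p_0\log\{J/(n+1)\}\le Cn\delta^2+\log2 .$$

For a sufficiently small fixed $\delta$, $\limsup p_0\le1/2$. ∎

### S5. Proof of Theorem 2.

*Step 1: $\alpha_n\to0$ is sufficient.* Let $a=\max(\alpha_n,n^{-1})^{1/2}$. If $p>an$, let $\zeta_0$ solve $\operatorname{df}(\zeta_0)=an$. Otherwise let $\zeta_0=\min_j\lambda_j$. In both cases $\operatorname{df}(\zeta_0)\le an$ and $\sum_{\lambda_j<\zeta_0}w_j\le a$. With $\zeta=\sqrt a\,\zeta_0$,

$$\operatorname{df}(\zeta)/n\le\sqrt a,\qquad 0\le1-\tau^2-W(\zeta)\le a+\sqrt a .$$

By (S.2), $\Delta_\zeta\to0$ in probability. Hence $G(b)\to0$ in probability, uniformly over $\|b\|_{\hat\Sigma+\zeta}\le C$.

Put $t=\hat W(\zeta)$. Evaluating the ridge criterion at $(\Sigma+\zeta)^{-1}\sigma$ gives $t\ge1-\tau^2-o_p(1)$. Let $t_{k-1}<t\le t_k$ be the neighboring sample knots. By Lemma S1(b, d), both $\hat\beta(t)$ and $\hat\beta_{k-1}$ have $(\hat\Sigma+\zeta)$-norm at most $\sqrt2\,s$.

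If $t$ lies in the upper half of $[t_{k-1},t_k]$, linearity shows that $\hat\beta_k$ also has bounded norm. Then

$$\operatorname{PE}(\hat\beta_k)=1-t_k+o_p(1)\le\tau^2+o_p(1).$$

If $t$ lies in the lower half, Lemma S1(b) gives

$$\tau^2\le\operatorname{PE}(\hat\beta(t))\le1-t-(t-t_{k-1})/2+o_p(1).$$

In that case $t-t_{k-1}=o_p(1)$, and $\operatorname{PE}(\hat\beta_{k-1})\le\tau^2+o_p(1)$.

*Step 2: the error curve under R1.* Suppose that R1 holds, and rescale so that $\gamma_n=1$. Then C2 and C3 hold with $\zeta=1$. Pass to a convergent subsequence on which $\tau^2\to\tau_\infty^2$.

Equation (4.2) gives $\omega(z)\to z+1$. Hence $\mu:=\bar\nu_\infty$ is $\nu_\infty$ shifted to the right by 1, and $L_\infty=1$. Also, $\mu\{1\}\ge\tau_\infty^2$. In the rest of this proof, unmarked integrals are over $[1,\infty)$.

For a ridge filter, $Tr\to r+f$, so $G_\infty(f)=\int f(2r+f)\,d\mu$. This expression is continuous in $\mathcal H$. By (S.9) and Proposition S1,

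$$\max_k|\operatorname{PE}(\hat\beta_k)-\Psi(R_k^2)|\to0\quad\text{in probability},\tag{S.11}$$

where $\Psi$ is continuous on $[0,1]$ and, for $t<1$,

$$\Psi(t)=\int\Big(r_t+\frac{1-r_t}{\lambda}\Big)^2d\mu+\Big(1-t-\int r_t^2\,d\mu\Big).\tag{S.12}$$

The first integrand equals 1 at $\lambda=1$, and the second term is nonnegative by (S.1). Thus $\Psi\ge\tau_\infty^2$. Letting $t\to1$ and using (S.1) gives $\Psi(1)=\int\lambda^{-2}d\mu$.

*Step 3: resonance is sufficient.* Under R2, the restriction $\mu_0$ of $\mu$ to $[1,\infty)$ has mass $\tau_\infty^2$ at 1 and mass $\tau_\infty^2(\theta-1)/(\theta+1)$ at $\theta+1$. The polynomial $r=1-\lambda/\theta$ satisfies $\int\lambda r\,d\mu_0=0$. It is therefore the one-component polynomial of the probability measure $\mu_0/(1-w_\infty)$. Let $t_1<1$ be the corresponding knot.

Stretch the string of this probability measure by the factor $1-w_\infty$, divide its masses by that factor and prefix a massless interval of length $w_\infty$. By Lemma S1(a, c), the resulting string has characteristic function $w_\infty+\int\lambda/(\lambda+z)\,d\mu_0$. By uniqueness, it is the string of $\mu$.

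At $t^*=w_\infty+(1-w_\infty)t_1$ we therefore have $r_{t^*}=r$ and $\int r^2d\mu=1-t^*$. Since $r+(1-r)/\lambda$ vanishes at $\theta+1$, (S.12) gives $\Psi(t^*)=\tau_\infty^2$. Lemma S2 provides sample knots converging in probability to $t^*$. By (S.11), the corresponding fits are consistent.

Steps 1 and 3 prove sufficiency, by the subsequence criterion for convergence in probability.

*Step 4: necessity of R1.* Suppose that PLS is tunably consistent and that $\alpha_n\ge2a>0$ along a subsequence. We must find a resonant further subsequence.

The eigenvalues with $\operatorname{df}(\lambda_j)\ge an$ carry total weight at least $a$. So there is a $\zeta$ with $\operatorname{df}(\zeta)=an$ and $\sum_{\lambda_j\le\zeta}w_j\ge a$. Lemma S4 implies that $\#\{j:\lambda_j\ge x\zeta\}=o(n)$ for each $x>0$. For fixed $z$,

$$|z\operatorname{df}(z\zeta)-\operatorname{df}(\zeta)|\le C_z\sum_j\Big(\frac{\lambda_j}{\lambda_j+\zeta}\Big)^2\le C_z\big[\#\{j:\lambda_j\ge x\zeta\}+xan\big].$$

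Since $x$ is arbitrary, R1 holds with $\gamma_n=a\zeta$. Step 2 applies, and $\mu[1,\infty)\ge\tau_\infty^2+a$.

*Step 5: necessity of R2.* By (S.11) and continuity, $\Psi(t)=\tau_\infty^2$ for some $t$. The bound at the end of Step 4 gives $\Psi(1)>\tau_\infty^2$, so $t<1$. Write $r=r_t$. Formula (S.12) forces

$$\mu\{1\}=\tau_\infty^2,\qquad r(\lambda)=-\frac1{\lambda-1}\quad\mu\text{-a.e. on }(1,\infty),\qquad\int r^2d\mu=1-t .$$

In particular, $\mu(1,\infty)\ge a$, the function $r$ is not constant, and both $\lambda|r|$ and $\lambda r^2$ are integrable.

Put $I(z)=\int z\lambda r/(\lambda+z)\,d\mu$. The equality case of Lemma S2 gives

$$0\le r(-z)I(z)\le\int\lambda r^2d\mu<\infty .\tag{S.13}$$

The series $r(-z)$ is nonconstant with nonnegative coefficients, so it tends to infinity. Hence $\int\lambda r\,d\mu=\lim_{z\to\infty}I(z)=0$. Subtracting $z/(1+z)$ times this integral from $I(z)$ gives

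$$I(z)=\frac z{1+z}\int\frac{\lambda r\,(1-\lambda)}{\lambda+z}\,d\mu=\frac z{1+z}\int_{(1,\infty)}\frac{\lambda}{\lambda+z}\,d\mu\ge\frac{az}{(1+z)^2}.$$

By (S.13), $r(-z)=O(z)$. Nonnegativity of the coefficients now implies that $r=1-\lambda/\theta$ for some $\theta>0$.

The only positive solution of $1-\lambda/\theta=-1/(\lambda-1)$ is $\lambda=\theta+1$. So on $(1,\infty)$, $\mu$ consists of one atom at $\theta+1$, of mass $w\ge a$. The identity $\int\lambda r\,d\mu=0$ becomes

$$\tau_\infty^2(\theta-1)=w(\theta+1).$$

Thus $\theta>1$, and R2 holds. ∎

### S6. Proofs of the corollaries.

*Corollary 1.* Since $\operatorname{df}\le p$, R1 implies $p/n\to\infty$. This proves (i).

For (ii), the change of response halves every $w_j$ and replaces $\tau^2$ by $(1+\tau^2)/2$. If $\alpha_n\to0$, PLS is tunably consistent in both models. Conversely, suppose that it is tunably consistent in both and that $\alpha_n\not\to0$. Then both are resonant along a common subsequence. Condition R1 determines $\gamma_n$ up to a factor tending to 1, so the two values of $\theta$ agree. But R2 would then give $\tau_\infty^2/2=(1+\tau_\infty^2)/2$, a contradiction. ∎

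*Corollary 2.* Condition on the retained observations. On each of the at most $n$ segments of their path, the prediction residuals are linear combinations of two jointly normal variables. Concentration of a two-dimensional sample covariance matrix and a union bound show that the ratio of validation error to prediction error is $1+O_p\{(\log n/n_0)^{1/2}\}$, uniformly on the path.

For (i), the retained sample satisfies C2 and C3. Along any convergent subsequence it has the same $(\nu_\infty,D)$ as the full sample. By Proposition S1, its prediction errors are uniformly $O_p(1)$, and both $\check\Gamma(t)$ and the full-sample $G(\hat\beta(t))$ converge uniformly to $\Gamma_\infty(t)$.

For (ii), the criterion in Theorem 2 is unchanged when $n$ is replaced by $n-n_0$. So the best retained-sample fit is consistent, and the ratio bound shows that the selected fit is also consistent. ∎

## REFERENCES

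[1] Basa, J., Cook, R. D., Forzani, L. and Marcos, M. (2024). Asymptotic distribution of one-component partial least squares regression estimators in high dimensions. *Canad. J. Statist.* **52** 118–130.

[2] Blanchard, G. and Krämer, N. (2010). Kernel partial least squares is universally consistent. In *Proceedings of the 13th International Conference on Artificial Intelligence and Statistics*.

[3] Cheng, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

[4] Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* **52** 2879–2912.

[5] Chun, H. and Keleş, S. (2010). Sparse partial least squares regression for simultaneous dimension reduction and variable selection. *J. R. Stat. Soc. Ser. B* **72** 3–25.

[6] Cook, R. D. and Forzani, L. (2018). Big data and partial least squares prediction. *Canad. J. Statist.* **46** 62–78.

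[7] Cook, R. D. and Forzani, L. (2019). Partial least squares prediction in high-dimensional regression. *Ann. Statist.* **47** 884–908.

[8] Delaigle, A. and Hall, P. (2012). Methodology and theory for partial least squares applied to functional data. *Ann. Statist.* **40** 322–352.

[9] Ding, X. and Trogdon, T. (2022). The conjugate gradient algorithm on a general class of spiked covariance matrices. *Quart. Appl. Math.* **80** 99–155.

[10] Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. *Ann. Statist.* **46** 247–279.

[11] Eckhardt, J. and Kostenko, A. (2017). The classical moment problem and generalized indefinite strings. arXiv:1707.08394.

[12] Finocchio, G. and Krivobokova, T. (2023). An extended latent factor framework for ill-posed linear regression. arXiv:2307.08377.

[13] Gergelits, T. and Strakoš, Z. (2013). Tracking the trajectory in finite precision CG computations. Workshop presentation, Liblice.

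[14] Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50** 265–289.

[15] Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* **53** 217–288.

[16] Helland, I. S. (1990). Partial least squares regression and statistical models. *Scand. J. Stat.* **17** 97–114.

[17] Hestenes, M. R. and Stiefel, E. (1952). Methods of conjugate gradients for solving linear systems. *J. Res. Natl. Bur. Stand.* **49** 409–436.

[18] Hucker, L. and Reiß, M. (2024). Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.

[19] Kasahara, Y. (1975). Spectral theory of generalized second order differential operators and its applications to Markov processes. *Japan. J. Math. (N.S.)* **1** 67–84.

[20] Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* **23** 110–133.

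[21] Kotani, S. and Watanabe, S. (1982). Krein's spectral theory of strings and generalized diffusion processes. In *Functional Analysis in Markov Processes. Lecture Notes in Math.* **923** 235–259. Springer, Berlin.

[22] Lin, Y., Shi, J. and Wang, P. (2026). High-dimensional nonsparse regression under covariate shift via importance-weighted partial least squares. arXiv:2611.13423.

[23] Lu, T., Goodhill, G. J. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

[24] Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, Berlin.

[25] Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* **55** 331–339.

[26] Stark, T., Köstenberger, G. and Dörnemann, N. (2026). Beyond weak convergence of signed spectral measures: Eigenvector overlaps and high-dimensional prediction risk. arXiv:2611.14836.

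[27] Wahl, M. (2020). Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869.

[28] Wold, S., Martens, H. and Wold, H. (1983). The multivariate calibration problem in chemistry solved by the PLS method. In *Matrix Pencils. Lecture Notes in Math.* **973** 286–293. Springer, Heidelberg.
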